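\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vt}{\widetilde{\mathcal{V}}}
\newcommand{\rmax}{\rho_{\max}}

\title{A short proof of exponential decay for biharmonic Lagrange functions on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ward, Narcowich and Ward showed that biharmonic Lagrange functions on a finite, connected, weighted graph decay exponentially away from their centers, provided the interpolation nodes satisfy a local zeros inequality. We give a short proof under the same hypothesis. Two tails of a Lagrange function, cut two maximal edge lengths apart, are orthogonal in the energy inner product, and comparing their sum with their difference gives the decay. The proof recovers the original constants and improves the exponent.
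\end{abstract}

\section{Introduction}

Many data sets are naturally indexed by the vertices of a graph, with values known at only some of them. Kernels built from the graph Laplacian \cite{smola03} and the associated variational splines \cite{pesenson09} are standard tools for filling in the missing values. A spline interpolant is a linear combination of Lagrange functions, so the decay of these functions determines how far the influence of a single sample extends.

Our purpose is to give a short proof of the decay theorem of Ward, Narcowich and Ward \cite[Theorem 3.6]{wnw20}. That theorem concerns the kernel $(L^\dagger)^2$, where $L$ is the normalized Laplacian, and it assumes a local zeros inequality for the interpolation nodes. It was later used to compare full and local Lagrange functions \cite{local21}. The proof in \cite{wnw20} adapts the bulk chasing method from continuous domains \cite{matveev92,hangelbroek10}. The authors establish a minimal energy property, test it against the product of the Lagrange function with a cutoff, and then pass from energy to $\ell_2$ norm and back on a sequence of enlarged annuli.

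Matrix theory offers a second route. Off the nodes, a Lagrange function solves a sparse positive definite system. The inverse of such a system can be expanded in a Neumann series \cite{bickel10,shin18}, or approximated by polynomials through the spectral theorem, as Demko, Moss and Smith do \cite{dms84}. One then follows the sparsity of the powers of the matrix. This bounds the solution in terms of the right-hand side of the system. The bound in \cite{wnw20} is in terms of the Sobolev semi-norm of the Lagrange function, which can be far smaller, so it requires a further step.

Our proof rests on one observation. If a Lagrange function is truncated to the outside of a ball, and again to the outside of a slightly larger ball, then the two tails are exactly orthogonal in the energy inner product. They therefore cannot be nearly parallel in $\ell_2$. But the cosine of their $\ell_2$ angle is the ratio of their norms, so this ratio is bounded away from one. No minimal energy property or estimate on annuli is needed, and there is no inverse to expand or approximate. The whole argument is Lemma~\ref{lem:tails} and the few lines proving Theorem~\ref{thm:decay}.

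Two of the ingredients are classical. Estimating the tails of a solution one layer at a time goes back, for band matrices, to Demko \cite{demko77} and de Boor \cite{deboor76}. The passage from orthogonality in one inner product to an angle bound in another is Wielandt's inequality \cite[Section 7.4]{horn12}, \cite{lin12}, whose one-line proof is included in ours. What we add is the use of the orthogonality of the tails to join these two ideas, which we have not found elsewhere.

We fix notation in the rest of this section and recall the splines in Section~\ref{sec:basis}. Section~\ref{sec:lagrange} contains the proof, followed by estimates near the center and for the coefficients. Section~\ref{sec:examples} gives examples, two of which show why vertices near the center must be treated separately. Section~\ref{sec:discussion} has some closing remarks.

\subsection{Setting}

As in \cite{wnw20}, $\G$ is a finite, connected graph with vertex set $\V$, at least two vertices, and symmetric positive edge weights $w$. It carries a metric $\rho$, for instance the path metric of a set of edge lengths. We write $\rmax$ for the largest distance between adjacent vertices and $B(v;r)$ for the closed ball of radius $r$ about $v$. Data are given on a nonempty set $\Vt\subset\V$, whose elements we call \emph{nodes}.

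Let $A$ be the weighted adjacency matrix, and let $D$ be the diagonal matrix of its row sums $d(v)$. The normalized Laplacian $L=D^{-1/2}(D-A)D^{-1/2}$ is symmetric. Since it couples only adjacent vertices,
\begin{equation}\label{eq:local}
(L^kf)(v)\ \text{ depends only on the values of $f$ on } B(v;k\rmax),\qquad k=1,2.
\end{equation}

\subsection{Background: Norms and energy}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $\ell_2(\V)$. The Sobolev semi-norm is $\abs{f}_{H_2^2(\G)}=\norm{Lf}$, and we call $\ip{Lf}{Lg}$ the energy inner product. The standard identity \cite[Chapter 1]{chung97}
\begin{equation}\label{eq:form}
\ip{Lf}{f}=\sum_{\text{edges }\{u,v\}}w(u,v)\left(\frac{f(u)}{\sqrt{d(u)}}-\frac{f(v)}{\sqrt{d(v)}}\right)^2
\end{equation}
shows that the null space of $L$ is spanned by the positive function $\Lambda_0(v)=\sqrt{d(v)}$. It also gives $0\le\ip{Lf}{f}\le 2\norm{f}^2$, so
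\begin{equation}\label{eq:upper}
\norm{Lf}\le 2\norm{f}.
\end{equation}

\section{Biharmonic basis functions}
\label{sec:basis}

The basis functions are the columns of $(L^\dagger)^2$, where $L^\dagger$ is the Moore--Penrose pseudo-inverse of $L$.

\begin{definition}
A \emph{biharmonic spline} with nodes $\Vt$ is a function $s=c\Lambda_0+(L^\dagger)^2\beta$, where $c\in\mathbb{R}$ and the coefficient vector $\beta$ is supported in $\Vt$ and orthogonal to $\Lambda_0$.
\end{definition}

Because $L^2(L^\dagger)^2$ is the orthogonal projection onto $\Lambda_0^\perp$, we have
\begin{equation}\label{eq:biharmonic}
L^2s=\beta,\qquad\text{and in particular}\qquad L^2s=0\ \text{ on }\V\setminus\Vt.
\end{equation}
This is the only property of splines that the decay proof uses. For completeness, we recall why interpolation is well posed.

\begin{proposition}
Every function on $\Vt$ is interpolated by exactly one biharmonic spline.
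\end{proposition}

\begin{proof}
The admissible pairs $(c,\beta)$ form a space of dimension $\#\Vt$, so it suffices to show that $s=0$ on $\Vt$ forces $(c,\beta)=0$. In that case $\norm{Ls}^2=\ip{\beta}{s}=0$. Hence $\beta=L^2s=0$, and $s=c\Lambda_0$ vanishes at a node, so $c=0$.
\end{proof}

\section{Biharmonic Lagrange functions}
\label{sec:lagrange}

Fix a node $v_0$. The \emph{Lagrange function} $\chi=\chi(\cdot,v_0)$ is the biharmonic spline that equals $1$ at $v_0$ and $0$ at the other nodes. For $r\ge0$, its \emph{tail} beyond $r$ is
\begin{equation}
\chi_r(v)=
\begin{cases}
\chi(v), & \rho(v,v_0)>r,\\
0, & \rho(v,v_0)\le r.
\end{cases}
\end{equation}
Every tail vanishes at every node. Also, $\chi_0=\chi-e_{v_0}$, where $e_{v_0}$ is the unit vector at $v_0$.

\subsection{Decay estimates}

The hypothesis is the zeros inequality of \cite[Assumption 3.2]{wnw20}. It involves the fill distance $h=\max_{v\in\V}\rho(v,\Vt)$.

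\begin{assumption}\label{as:zeros}
There is a constant $C_0>0$ such that, whenever $f$ vanishes on $\Vt$ and $\V_1\subset\V$,
\begin{equation}
\norm{f}_{\ell_2(\V_1)}^2\le C_0\norm{Lf}_{\ell_2(\bar{\V}_1)}^2,
\qquad\text{where}\quad
\bar{\V}_1=\{v\in\V : \rho(v,\V_1)\le 2h\}.
\end{equation}
\end{assumption}

Throughout, we use the same base of decay as \cite{wnw20}, namely
\begin{equation}
\mu=\frac{4C_0}{1+4C_0}<1.
\end{equation}

\begin{lemma}\label{lem:tails}
Under Assumption~\ref{as:zeros}, $\norm{\chi_{r+2\rmax}}\le\mu\norm{\chi_r}$ for every $r\ge0$.
\end{lemma}

\begin{proof}
We may suppose that $\chi_{r+2\rmax}\ne0$. Let $x$ and $y$ be the unit vectors in the directions of $\chi_r$ and $\chi_{r+2\rmax}$. Then
\begin{equation}
t:=\ip{x}{y}=\norm{\chi_{r+2\rmax}}/\norm{\chi_r}.
\end{equation}
If $y(v)\neq0$, then $v$ is not a node and $\chi_r=\chi$ on $B(v;2\rmax)$, so $(L^2\chi_r)(v)=(L^2\chi)(v)=0$ by \eqref{eq:local} and \eqref{eq:biharmonic}. Thus $\ip{Lx}{Ly}=\ip{L^2x}{y}=0$. Assumption~\ref{as:zeros} with $\V_1=\V$, this orthogonality, and \eqref{eq:upper} give, in that order,
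\begin{equation}
\norm{x+y}^2\le C_0\norm{L(x+y)}^2=C_0\norm{L(x-y)}^2\le 4C_0\norm{x-y}^2 .
\end{equation}
In other words, $1+t\le 4C_0(1-t)$, so $t\le(4C_0-1)/(4C_0+1)<\mu$.
\end{proof}

\begin{theorem}\label{thm:decay}
Suppose that Assumption~\ref{as:zeros} holds. Let $0<T\le(2\rmax)^{-1}$ and $C=C_0^{1/2}\mu^{-T(2h+3\rmax)}$. Then
\begin{equation}\label{eq:decay}
\abs{\chi(v_1,v_0)}\le C\mu^{T\rho(v_1,v_0)}\abs{\chi(\cdot,v_0)}_{H_2^2(\G)}
\end{equation}
for every vertex $v_1$ with $\rho(v_1,v_0)>2h+\rmax$. If there are at least two nodes, then \eqref{eq:decay} holds for every $v_1\in\V$ after $C$ is enlarged, by an amount that may depend on the graph and the nodes.
\end{theorem}

\begin{proof}
Put $r=2h+\rmax$, and apply Assumption~\ref{as:zeros} to $f=\chi_0$ and $\V_1=\V\setminus B(v_0;r)$. The set $\bar{\V}_1$ lies outside $B(v_0;\rmax)$, so $L\chi_0=L\chi$ on $\bar{\V}_1$ by \eqref{eq:local}. Hence $\norm{\chi_r}\le C_0^{1/2}\norm{L\chi}$.

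If $\rho(v_1,v_0)>r$, let $n\ge0$ be the largest integer with $r+2n\rmax<\rho(v_1,v_0)$. Applying Lemma~\ref{lem:tails} $n$ times,
\begin{equation}
\abs{\chi(v_1)}\le\norm{\chi_{r+2n\rmax}}\le\mu^n\norm{\chi_r}\le C_0^{1/2}\mu^n\norm{L\chi}.
\end{equation}
Since $n$ is maximal, $n\ge 2T\rmax n\ge T\bigl(\rho(v_1,v_0)-2h-3\rmax\bigr)$, and \eqref{eq:decay} follows.

If there is a second node, then $\chi$ is not a multiple of $\Lambda_0$, so $\norm{L\chi}>0$. A larger $C$ then covers the finitely many remaining vertices.
\end{proof}

The choice $T=(4h+3\rmax)^{-1}$ gives exactly the constants $\mu$, $T$ and $C$ of \cite[Theorem 3.6]{wnw20}. The proof there treats vertices at distance at least $6h+5\rmax$ from $v_0$, and all of these are covered by the first assertion above. The choice $T=(2\rmax)^{-1}$ gives a faster rate, in which the fill distance enters only through $C_0$. The statement in \cite{wnw20} does not mention a restriction on $v_1$ or on the number of nodes, but some restriction is necessary (Example~\ref{ex:one}).

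\subsection{Estimates near the center and for the coefficients}

The proof of the main theorem is complete. We now record two further consequences of Lemma~\ref{lem:tails}. The first is a uniform bound at all vertices, together with an explicit local value for the enlarged constant in Theorem~\ref{thm:decay}.

\begin{proposition}\label{prop:all}
Under Assumption~\ref{as:zeros}, $\norm{\chi}^2\le1+4C_0$, and
\begin{equation}\label{eq:all}
\abs{\chi(v_1,v_0)}\le\norm{\chi}\,\mu^{\rho(v_1,v_0)/(2\rmax)-1}
\qquad\text{for all }v_1\in\V.
\end{equation}
If a simple path joins $v_0$ to another node and $R$ is the sum of $1/w$ over its edges, then \eqref{eq:decay} holds for all $v_1\in\V$ and $0<T\le(2\rmax)^{-1}$ with $C=(1+4C_0)\,d(v_0)R/\mu$.
\end{proposition}

\begin{proof}
By \eqref{eq:biharmonic}, $L\chi$ and $L\chi_0$ are orthogonal. Their difference is $Le_{v_0}$, so $\norm{L\chi_0}\le\norm{Le_{v_0}}\le2$. Therefore $\norm{\chi}^2=1+\norm{\chi_0}^2\le1+4C_0$.

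Inequality \eqref{eq:all} is clear for $v_1=v_0$. Otherwise, let $n$ be the largest integer with $2n\rmax<\rho(v_1,v_0)$. Lemma~\ref{lem:tails} gives $\abs{\chi(v_1)}\le\mu^n\norm{\chi_0}$, which implies \eqref{eq:all}.

Along the path, $D^{-1/2}\chi$ passes from $d(v_0)^{-1/2}$ to $0$. By the Cauchy--Schwarz inequality and \eqref{eq:form},
\begin{equation}
d(v_0)^{-1}\le R\ip{L\chi}{\chi}\le R\norm{L\chi}\norm{\chi}.
\end{equation}
Multiplying by $d(v_0)\norm{\chi}$ gives $\norm{\chi}\le(1+4C_0)\,d(v_0)R\norm{L\chi}$, which we substitute into \eqref{eq:all}.
\end{proof}

The second consequence is the decay of the coefficients, which is \cite[Corollary 3.8]{wnw20}.

\begin{corollary}
Under Assumption~\ref{as:zeros}, the coefficients $\beta$ of $\chi(\cdot,v_0)$ satisfy
\begin{equation}
\abs{\beta(v)}\le4(1+4C_0)^{1/2}\,\mu^{\rho(v,v_0)/(2\rmax)-2},\qquad v\in\Vt.
\end{equation}
\end{corollary}

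\begin{proof}
Recall that $\beta=L^2\chi$ and $\norm{\chi}^2\le1+4C_0$. If $\rho(v,v_0)\le2\rmax$, the bound $\abs{\beta(v)}\le4\norm{\chi}$ suffices. Otherwise, let $n\ge0$ be the largest integer with $2(n+1)\rmax<\rho(v,v_0)$. Then $\beta(v)=(L^2\chi_{2n\rmax})(v)$ by \eqref{eq:local}. So $\abs{\beta(v)}\le4\mu^n\norm{\chi}$ by \eqref{eq:upper} and Lemma~\ref{lem:tails}, and $n\ge\rho(v,v_0)/(2\rmax)-2$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Dense nodes}

\begin{example}
Suppose that every edge has a node as an endpoint, as in the machine learning setting of \cite[Proposition 3.4]{wnw20}. The block of $L$ indexed by $\V\setminus\Vt$ is then the identity, as noted in \cite{local21}. If $f$ vanishes on $\Vt$, it follows that $Lf=f$ on $\V\setminus\Vt$. Thus Assumption~\ref{as:zeros} holds with $C_0=1$, and Theorem~\ref{thm:decay} holds with $\mu=4/5$, whatever the weights and degrees.
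\end{example}

\subsection{Behavior near the center}

\begin{example}\label{ex:one}
Let $\Vt=\{v_0\}$. Then $\bar{\V}_1=\V$ for every nonempty $\V_1$, and $\norm{Lf}$ is a norm on the functions vanishing at $v_0$, so Assumption~\ref{as:zeros} holds. However, $\chi=\Lambda_0/\Lambda_0(v_0)$ is positive and has semi-norm zero. No constant $C$ makes \eqref{eq:decay} true at any vertex. This is consistent with Theorem~\ref{thm:decay}, since every vertex lies within distance $h$ of $v_0$.
\end{example}

\begin{example}
Take a path $v_0,u_1,u_2,u_3$ with unit edge lengths and weights $1,\varepsilon,1$, where $0<\varepsilon\le1$. Let the two ends be the nodes, so that $h=\rmax=1$. If $f$ vanishes at the nodes, then
\begin{equation}
f(u_1)^2=(1+\varepsilon)\,(Lf)(v_0)^2,\qquad f(u_2)^2=(1+\varepsilon)\,(Lf)(u_3)^2,
\end{equation}
so Assumption~\ref{as:zeros} holds with $C_0=2$. The function $g=D^{1/2}(1,1,0,0)^T$ agrees with $\chi$ at the nodes, and $\norm{Lg}^2=2\varepsilon^2/(1+\varepsilon)$. By \eqref{eq:biharmonic}, $\norm{L\chi}^2=\ip{L\chi}{Lg}$, whence $\norm{L\chi}\le\sqrt2\,\varepsilon$.

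Thus \eqref{eq:decay} at $v_1=v_0$ requires $C\ge1/(\sqrt2\,\varepsilon)$. Near the center, $C$ cannot depend on $C_0$, $h$ and $\rmax$ alone. The constant of Proposition~\ref{prop:all} has the correct order here, since $R=2+1/\varepsilon$.
\end{example}

\section{Discussion}
\label{sec:discussion}

We have derived the decay theorem of \cite{wnw20} from the orthogonality of two tails. The argument is short because the Laplacian on a graph is bounded. A sharp truncation therefore has finite energy, and the smooth cutoffs and annular estimates of the continuous theory can be dropped.

We do not claim that the rate is optimal. When $C_0$ is large, the polynomial approximation method of \cite{dms84} gives a smaller base, depending on $C_0^{1/2}$ instead of $C_0$, at the cost of heavier tools. It would be interesting to know whether orthogonality of tails also simplifies the comparison of full and local Lagrange functions in \cite{local21}.

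\end{document}
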